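\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\gap}{gap}
\newcommand{\T}{\mathbb T}
\newcommand{\F}{\mathcal F}

\title{Cyclic histograms under a smooth non-uniform law:\\
exact recovery of the loss-optimal number of bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the regular histograms of a sample of size $N$ on the circle, one is closest
to the unknown density. Classical selection rules match its loss up to a factor
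$1+o(1)$. We show that its random number of bins can be recovered \emph{exactly}.
Consider densities that are bounded above and below, separated from the uniform
law, and contained in a ball of the Besov space $B^s_{2,\infty}$. If $s\ge3/2$, the
histogram nearest in $L^2$ to a Fourier series estimate is also the histogram
nearest to the true density, with probability tending to one uniformly over the
class. The exponent $3/2$ is sharp. For $1<s<3/2$ and a large enough class
constant, the worst-case success probability of every rule tends to zero, and the
best possible relative excess loss has order $N^{-1/6}\sqrt{\log N}$ in
probability. The obstruction is a single comb too faint for any test to detect.
Exact recovery also holds on an interval, for positive nonconstant densities whose
derivative has bounded variation, and in total variation distance, for positive
nonconstant $C^3$ densities on the circle.
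\end{abstract}

\section{Introduction}

Bani\'c and Elezovi\'c \cite{BE5} distribute $N$ observations over $n$ bins on a
ring and study the cyclic total variation of the counts,
\[
	d^c=\sum_{i\in\mathbb Z/n}|X_i-X_{i-1}|,
\]
whose open-chain version underlies their comb test \cite{BEct}. They hold $N$
fixed, vary $n$, and locate a ridge on which the open-chain variance peaks by
comparison with the rotation-invariant statistic. They also point out that such an
analysis does not determine the optimal \emph{integer}, since neighboring values of
a smooth profile can be almost tied.

The same issue arises for the choice of $n$ that every user of a histogram faces.
Let $H_n$ be the histogram with $n$ equal bins of a sample from a density $f$. The
best choice for the sample at hand is the \emph{oracle}
\[
	n^\circ=\operatorname*{arg\,min}_{1\le n\le N}\|H_n-f\|_{L^2}.
\]
It depends on both the sample and the unknown $f$. For smooth nonconstant $f$ it
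lies on a ridge $n\asymp N^{1/3}$, where the expected losses of about $N^{1/4}$
candidates differ by less than the random fluctuation of any one of them.
\emph{This paper determines how much smoothness is needed to compute $n^\circ$ from
the data.}

The position of the ridge goes back to Scott \cite{Scott} and to Freedman and
Diaconis \cite{FD}, and plug-in rules estimate it \cite{Wand}. Stone \cite{Stone}
proved that cross-validation \cite{Rudemo} attains the oracle loss up to a factor
$1+o(1)$. Later work gives penalized rules and non-asymptotic oracle inequalities
\cite{BR,AL} and, for series estimators, the local behavior of the criterion
\cite{Maillard}. These results do not identify the oracle. The kernel theory
suggests that this should be impossible: Hall and Marron \cite{HM} showed that, in
a minimax sense, no selector approaches the loss-optimal bandwidth at a relative
rate better than $N^{-1/10}$; see also \cite{HJ}.

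Histograms behave differently. Let $\F_s(L)$ be the class of densities of Besov
smoothness $s$ that are bounded above and below and separated from the uniform law
(Definition~\ref{def:class}). For all sufficiently large $L$ we prove the zero--one
law
\begin{equation}\label{eq:zero-one}
	\lim_{N\to\infty}\ \sup_{\hat n}\ \inf_{f\in\F_s(L)}\Pr\nolimits_f(\hat n=n^\circ)
	=\begin{cases}1,&s\ge3/2,\\0,&1<s<3/2,\end{cases}
\end{equation}
where the supremum is over all data-driven rules. The successful rule needs no
knowledge of $s$ or $L$: it picks the histogram nearest to the Fourier series
estimate of degree $\lfloor N^{1/4}\rfloor$ (Theorem~\ref{thm:main}). The endpoint
$s=3/2$ matters, because it admits densities with corners and, by reflection,
smooth densities on an interval. Below it, every rule suffers a worst-case relative
excess loss of order $N^{-1/6}\sqrt{\log N}$, which is the order guaranteed by
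cross-validation (Section~\ref{sec:comb}). For positive nonconstant $C^3$ densities
we also recover the oracle for the total variation distance (Theorem~\ref{thm:L1}).

The proof has two parts. First, neighboring values of $n$ give very different
histograms. Their grids are out of step on a fixed proportion of the ring, and the
distance between them is bounded below by a part of the cyclic total variation. As
a result the best histogram wins by a margin, and the near-ties of the smooth
profile disappear. Second, replacing $f$ by an estimate changes the differences
between competitive losses by less than this margin. To see this we split the
binning operator into its rotation average and a remainder.

Choosing a smoothing parameter by comparison with a more accurate estimate is the
idea of Devroye's double kernel method \cite{Devroye}. Our bound on near-ties is a
resampling version of the Gaussian integration by parts used for Gibbs measures in
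spin glass theory \cite{Talagrand}; related bounds for Gaussian maxima appear in
\cite{BFS}. The lower bound uses the standard second-moment method for a hidden
signal \cite{IS}. All results are asymptotic in $N$. They concern the random loss,
and do not address the questions about the deterministic variance profile left open
in \cite{BE5}.

\section{Preliminaries and cyclic structure}

\subsection{Histograms and density classes}

Let $U_1,\dots,U_N$ be independent with law $P$ and density $f$ on
$\T=\mathbb R/\mathbb Z$. Write $P_N$ for the empirical measure and $\nu=P_N-P$.
The count in the bin $B_i=[i/n,(i+1)/n)$ is $X_i$, its mean is $\lambda_i$, and
$H_n=nX_i/N$ on $B_i$. Unmarked norms and inner products are those of Lebesgue
$L^2$. Let $\Pi_n$ be the orthogonal projection on the \emph{$n$-step functions},
those constant on each $B_i$. We put
\[
	\ell_n=N\|H_n-f\|^2,\qquad \beta_n=\|f-\Pi_nf\|^2,\qquad R=\|f'\|^2,
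\]
and let $n^\circ$ be the smallest minimizer of $\ell_n$ over $1\le n\le N$.
Finally, $e_k(x)=e^{2\pi ikx}$, $\theta_k=\langle f,e_k\rangle$, and $S_K$ is the
Fourier projection on the frequencies $|k|\le K$.

\begin{definition}[Density classes]\label{def:class}
For $s>1$ and $L>1$, the class $\F_s(L)$ consists of the densities with
\[
	L^{-1}\le f\le L,\qquad \|f-1\|\ge L^{-1},\qquad
	\sum_{|k|\ge y}|\theta_k|^2\le L^2y^{-2s}\quad(y\ge1).
\]
\end{definition}

The last condition describes a ball of $B^s_{2,\infty}$. The classes decrease in
$s$, and $R$ is bounded above and below on each of them. A positive, nonconstant,
absolutely continuous density whose derivative has bounded variation satisfies
$\theta_k=O(k^{-2})$, so it belongs to some $\F_{3/2}(L)$.

Constants $c,C>0$ may depend on $s$ and $L$. An event holds \emph{with overwhelming
probability} if its complement has probability $O(N^{-A})$ for every $A$, uniformly
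in $f$ and in the indices involved. We write $\xi\prec a$, or $\xi=O_\prec(a)$, if
$|\xi|\le N^\delta a$ with overwhelming probability for every $\delta>0$. Such
statements hold simultaneously over polynomially many indices. A \emph{ridge
window} with center $\bar n\asymp N^{1/3}$ is the set of integers in
$[0.9\bar n,1.1\bar n]$.

In the \emph{Poisson model} the $X_i$ are independent Poisson variables with means
$\lambda_i$. Conditioning on $\sum X_i=N$, an event of probability at least
$1/(e\sqrt N)$, gives the multinomial law. Hence an event about the counts that has
overwhelming probability in the Poisson model has it in ours as well.

\subsection{Concentration and the loss profile}

We use two standard inequalities, valid for $u\ge1$. By Bernstein's inequality,
with probability at least $1-2e^{-u}$,
\begin{equation}\label{eq:bern}
	|N\nu(g)|\le C\bigl(\|g\|\sqrt{Nu}+\|g\|_\infty u\bigr).
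\end{equation}
Next, let $h$ be a bounded symmetric kernel with $\int h(x,y)\,dP(y)=0$ for all
$x$, and let $\|h\|_{\rm op}$ be its norm as an operator on $L^2(P)$. By
\cite{GLZ,HR} there is an absolute constant $C_0$ such that, with probability at
least $1-C_0e^{-u}$,
\begin{multline}\label{eq:ustat}
	\Bigl|\frac1N\sum_{j\ne k}h(U_j,U_k)\Bigr|
	\le C_0\Bigl(\|h\|_{L^2(P\otimes P)}\sqrt u+\|h\|_{\rm op}\,u\\
	+\sup_x\|h(x,\cdot)\|_{L^2(P)}\frac{u^{3/2}}{\sqrt N}
	+\|h\|_\infty\frac{u^2}N\Bigr).
\end{multline}
Given any bounded kernel $G$, symmetrize it and center it in both variables.
Applying \eqref{eq:ustat} off the diagonal and Hoeffding's inequality on the
diagonal gives
\begin{equation}\label{eq:bilinear}
	N(\nu\otimes\nu)(G)=\int G(x,x)f(x)\,dx
	+O_\prec\bigl(\|G\|+N^{-1/2}\|G\|_\infty\bigr).
\end{equation}

Let $\Pi_n(x,y)=n\mathbf 1\{x,y\text{ share a bin}\}$ be the kernel of $\Pi_n$, and
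set
\begin{gather*}
	h_n(x,y)=\Pi_n(x,y)-\Pi_nf(x)-\Pi_nf(y)+\|\Pi_nf\|^2,\\
	Z_n=\frac1N\sum_{j\ne k}h_n(U_j,U_k),\qquad \omega_n=n+N\beta_n .
\end{gather*}

\begin{lemma}[Profile and noise]\label{lem:profile}
Uniformly for $f\in\F_s(L)$ and $1\le n\le N$, we have $\beta_n\asymp n^{-2}$ and
\begin{equation}\label{eq:profile}
	N\|H_n-\Pi_nf\|^2=n+Z_n+O(1),\qquad \ell_n=\omega_n+Z_n+O(1).
\end{equation}
For $u\ge1$,
\begin{equation}\label{eq:Ztail}
	\Pr\bigl(|Z_n|>C_0\|f\|\sqrt{nu}+Cu^2\bigr)\le C_0e^{-u}.
\end{equation}
In particular $\omega_n\ge cN^{1/3}$, and with overwhelming probability
$\ell_n=(1+o(1))\omega_n$ for all $n\le N$.
\end{lemma}

\begin{proof}
We have $N\|H_n-\Pi_nf\|^2=N^{-1}\sum_{j,k}h_n(U_j,U_k)$ and $h_n(x,x)=n+O(1)$.
Together with Pythagoras' theorem this gives \eqref{eq:profile}. For $h=h_n$ the
four norms in \eqref{eq:ustat} are at most $\|f\|\sqrt n$, $L$, $C\sqrt n$ and
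$Cn$, which gives \eqref{eq:Ztail}.

Poincar\'e's inequality on each bin gives $\beta_n\le R/n^2$. For the lower bound,
$f-\Pi_nf$ vanishes somewhere in each bin, so the oscillation $o_i$ of $f$ on $B_i$
satisfies $o_i^2\le8\|f-\Pi_nf\|_{L^2(B_i)}\|f'\|_{L^2(B_i)}$. Therefore
\[
	L^{-2}\le(\max f-\min f)^2\le n\sum_io_i^2\le8n\sqrt{\beta_nR}.\qedhere
\]
\end{proof}

\subsection{Edge variables and the separation of grids}

If an $n$-step function has values $g_i$, its edge variables are $g_i-g_{i-1}$.
Their absolute values control the distance to the step functions of another grid.

\begin{lemma}[Total variation separates grids]\label{lem:sep}
Let $n<m<2n$. There is a set $\mathcal E$ of at least $n/3$ edges such that, for
every $n$-step function $g$ and every $m$-step function $\tilde g$,
\begin{equation}\label{eq:sep}
	\|g-\tilde g\|\ge\frac1{4n}\sum_{i\in\mathcal E}|g_i-g_{i-1}|.
\end{equation}
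Suppose also that $n\asymp N^{1/3}$, that $g_i$ is a function of $X_i$, and that in
the Poisson model the events $g_i\ge a$ and $g_i\le-a$ have probabilities bounded
below, for some $a=a_N>0$. Then, with overwhelming probability,
$\Var_P(g-\tilde g)\ge ca^2$ for all $m$-step functions $\tilde g$.
\end{lemma}

\begin{proof}
Each of the $m$ fine bins contains at most one point $i/n$, and this point divides
it in the proportions $u_i=\{im/n\}$ and $1-u_i$. Hence
\[
	\|g-\tilde g\|^2\ge\|g-\Pi_mg\|^2=\frac1m\sum_iu_i(1-u_i)(g_i-g_{i-1})^2 .
\]
The $u_i$ are equidistributed over the multiples of $1/q$, where
$q=n/\gcd(n,m)\ge2$. At least $\lfloor q/2\rfloor\ge q/3$ of these multiples lie in
$[\frac14,\frac34]$. Take $\mathcal E=\{i:\frac14\le u_i\le\frac34\}$. Then
\eqref{eq:sep} follows from the Cauchy--Schwarz inequality.

For the second claim choose at least $n/9$ edges of $\mathcal E$ with no bin in
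common. In the Poisson model the events $|g_i-g_{i-1}|\ge2a$ on these edges are
independent and have probabilities bounded below. With overwhelming probability a
fixed proportion of them occur, so the right side of \eqref{eq:sep} is at least
$ca$. It remains to note that constants are $m$-step functions and that $f\ge1/L$.
\end{proof}

\subsection{The rotation average and its remainder}

We have $\Pi_n1=1$, and integration over the bins gives, for $kl\ne0$,
\begin{equation}\label{eq:matrix}
	a_{kl}:=\langle\Pi_ne_k,e_l\rangle
	=\frac{n^2\sin^2(\pi k/n)}{\pi^2kl}\,\mathbf 1\{k\equiv l \bmod n\}.
\end{equation}
Averaging $\Pi_n$ over all rotations of the grid keeps only the diagonal. Thus
\[
	\Pi_n=\bar\Pi_n+A_n,\qquad \bar\Pi_ne_k=\sigma(k/n)e_k,\qquad
	\sigma(y)=\Bigl(\frac{\sin\pi y}{\pi y}\Bigr)^2 .
\]
The invariant part $\bar\Pi_n$ depends smoothly on $n$. The remainder $A_n$ shifts
frequencies by nonzero multiples of $n$. Applying the elementary bounds for
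$g-\Pi_ng$ to every rotated grid shows that
\begin{equation}\label{eq:A}
	\|A_ng\|\le\frac2n\|g'\|,\qquad
	\|A_ng\|_\infty\le2\min\Bigl(\|g\|_\infty,\frac{\|g'\|_\infty}n\Bigr).
\end{equation}
The \emph{resonance} of $f$ with the $n$-bin grid is
\[
	\alpha_n=\sum_{k\ne l,\ kl\ne0}|a_{kl}|\,|\theta_k|\,|\theta_l| .
\]

\section{Determinacy of the integer minimizer}

Write $\gap_J(F)$ for the difference between the two smallest entries of a family
$(F_n)_{n\in J}$. Suppose the $F_n$ are functions of the sample. Let $\Delta_n^j$
be the change in $F_n$ when $U_j$ is replaced by an independent copy $U'$, and let
$\E'$ denote expectation over $U'$ alone. Put
\[
	\mathcal LF_n=\sum_j\E'\Delta_n^j,\qquad
	\Gamma_{nm}=\sum_j\E'(\Delta_n^j-\Delta_m^j)^2 .
\]
These quantities do not change when deterministic constants are added to the $F_n$.

\begin{lemma}[Near-ties are rare]\label{lem:gap}
Let $(F_n)_{n\in J}$ be a finite family of bounded statistics, and put
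$\mu=\E\max_n\mathcal LF_n$. Let $\Omega$ be an event determined by the sample on
which $\Gamma_{nm}\ge\Gamma>0$ for all $n\ne m$, and $|\Delta_n^j|\le\frac12$ for
all $n$, $j$ and $U'$. For $0<\lambda\le1$ let
$\pi_n=e^{-\lambda F_n}/\sum_me^{-\lambda F_m}$. Then
\begin{equation}\label{eq:gibbs}
	\E\bigl[1-\max_n\pi_n;\,\Omega\bigr]\le\frac{4e\mu}{\lambda\Gamma}.
\end{equation}
Consequently, for every $\varepsilon\ge1$,
\begin{equation}\label{eq:gap}
	\Pr\bigl(\gap_J(F)\le\varepsilon\bigr)\le\Pr(\Omega^c)+41\,\varepsilon\mu/\Gamma .
\end{equation}
\end{lemma}

\begin{proof}
Resampling $U_j$ does not change the law of $\log\sum_ne^{-\lambda F_n}$. The
increment of this quantity,
\[
	\Xi_j(\lambda),\qquad\text{where }\ \Xi_j(t)=\log\sum_n\pi_ne^{-t\Delta_n^j},
\]
therefore has mean zero. The function $\Xi_j$ is convex, with $\Xi_j(0)=0$ and
$\Xi_j'(0)=-\sum_n\pi_n\Delta_n^j$. Its second derivative is the variance of
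$n\mapsto\Delta_n^j$ under weights proportional to $\pi_ne^{-t\Delta_n^j}$. On
$\Omega$, for $0\le t\le1$, these normalized weights are at least $\pi_n/e$. Hence
\[
	\Xi_j(\lambda)\ge-\lambda\sum_n\pi_n\Delta_n^j
	+\mathbf 1_\Omega\,\frac{\lambda^2}{4e}\sum_{n,m}\pi_n\pi_m(\Delta_n^j-\Delta_m^j)^2 .
\]
Summing over $j$ and taking expectations gives
\[
	0\ge-\lambda\mu+\frac{\lambda^2\Gamma}{4e}\E\Bigl[1-\sum_n\pi_n^2;\,\Omega\Bigr].
\]
Since $\sum\pi_n^2\le\max\pi_n$, this proves \eqref{eq:gibbs}. Now take
$\lambda=1/\varepsilon$. If the gap is at most $\varepsilon$, then
$1-\max\pi_n\ge1/(1+e)$. Markov's inequality and $4e(1+e)<41$ give \eqref{eq:gap}.
\end{proof}

The same inequality also yields a minoration of Sudakov type, which is part (b) of
the next statement.

\begin{proposition}[Gap and depth on the ridge]\label{prop:gap}
Let $J$ be a subset of a ridge window. The following hold uniformly over $\F_s(L)$.
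\begin{itemize}
\item[(a)] For all deterministic numbers $c_n$ and all $\varepsilon\ge1$,
\[
	\Pr\bigl(\gap_J(c_n+Z_n)\le\varepsilon\bigr)\le C\varepsilon N^{-1/6}\sqrt{\log N}.
\]
\item[(b)] If $|J|\ge N^{1/4}$, then $\min_JZ_n\le-cN^{1/6}\sqrt{\log N}$ with
probability $1-O(1/\log N)$.
\end{itemize}
\end{proposition}

\begin{proof}
Let $F_n=c_n+Z_n$ and $g^{(n)}=H_n-\Pi_nf$. Since $h_n$ is centered in each
variable, $\mathcal LF_n=-2Z_n$. Since
$N^{-1}\sum_kh_n(x,U_k)=g^{(n)}(x)-Pg^{(n)}$,
\begin{equation}\label{eq:incr}
	\Delta_n^j=2g^{(n)}(U')-2g^{(n)}(U_j)+O(n/N).
\end{equation}
By \eqref{eq:bern}, $\|g^{(n)}\|_\infty\prec N^{-1/3}$, so all increments are at
most $\frac12$ with overwhelming probability. The values of $g^{(n)}$ are
$n(X_i-\lambda_i)/N$. By the central limit theorem, Lemma~\ref{lem:sep} applies to
them with $a=N^{-1/3}$. Thus, with overwhelming probability, for all $n<m$ in $J$,
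\[
	\Gamma_{nm}\ge2N\Var_P\bigl(g^{(n)}-g^{(m)}\bigr)-O(n^2/N)\ge cN^{1/3}.
\]
By \eqref{eq:Ztail}, $\mu=2\E\max_J(-Z_n)\le CN^{1/6}\sqrt{\log N}$. Now
\eqref{eq:gap} proves (a).

For (b) take $c_n=0$ and $\lambda=N^{-1/6}\sqrt{\log N}$, and let $\bar Z$ be the
average of the $Z_n$ over $J$. If $\max\pi_n\ge\frac12$, Jensen's inequality gives
$\bar Z-\min Z_n\ge\lambda^{-1}\log(|J|/2)$. The left side is nonnegative and has
mean $\mu/2$. We bound the probability of this case by Markov's inequality and that
of the opposite case by \eqref{eq:gibbs}:
\[
	1\le\frac{\lambda\mu}{2\log(|J|/2)}+\frac{C\mu}{\lambda N^{1/3}}+o(1).
\]
Hence $\E\min Z_n=-\mu/2\le-cN^{1/6}\sqrt{\log N}$. The one-sided form of the
Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives
\[
	\Var(\min Z_n)\le\E\max_n\sum_j\E'(\Delta_n^j)^2 .
\]
By \eqref{eq:incr} the inner sum is at most $CN\int(g^{(n)})^2(f+H_n)+O(1)$. This
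is $O(N^{1/3})$ with overwhelming probability, by \eqref{eq:profile}, and it is
always bounded by a power of $N$. So the variance is $O(N^{1/3})$, and Chebyshev's
inequality proves (b).
\end{proof}

\section{Exact recovery and ridge control}

Define the pilot estimate and the selection rule by
\begin{equation}\label{eq:rule}
	\tilde f=S_KP_N,\quad K=\lfloor N^{1/4}\rfloor,\qquad
	\tilde\ell_n=N\|H_n-\tilde f\|^2,\qquad
	\hat n=\operatorname*{arg\,min}_{1\le n\le N}\tilde\ell_n .
\end{equation}
Ties are broken by taking the smallest $n$. The error $N\|\tilde f-f\|^2$ has order
$N^{1/4}$, much more than the margin supplied by Proposition~\ref{prop:gap}. What
saves the rule is that nearly all of its effect is common to the candidates. The
two estimates that express this are proved in Appendix~\ref{app}.

\begin{lemma}[Resonances are bounded and sparse]\label{lem:alias}
Let $s\ge3/2$ and $f\in\F_s(L)$. For all $n\ge1$,
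\[
	\alpha_n\le Cn^{-1-s},\qquad \beta_n=\frac R{12n^2}+O(\alpha_n+n^{-3}).
\]
On every ridge window $I$, $\ \sum_{n\in I}(N\alpha_n)^2\le CN^{1/3}\log^2N$.
\end{lemma}

\begin{lemma}[Transfer from the pilot]\label{lem:pilot}
Let $f\in\F_{3/2}(L)$ and let $I$ be a ridge window with center $\bar n$. There is a
random variable $\xi$, the same for all $n\in I$, such that
\[
	\tilde\ell_n=\ell_n+\xi+O(N\alpha_n)
	+O_\prec\bigl(N^{1/24}+N^{-1/6}|n-\bar n|\bigr).
\]
\end{lemma}

\begin{theorem}[Exact recovery of the oracle]\label{thm:main}
Let $s\ge3/2$. The rule \eqref{eq:rule} satisfies
\[
	\sup_{f\in\F_s(L)}\Pr\nolimits_f(\hat n\ne n^\circ)=O(1/\log N).
\]
If $s>3/2$, the bound improves to $O(N^{-c})$ for some $c=c(s)>0$.
\end{theorem}

\begin{proof}
Put $\phi(n)=n+NR/(12n^2)$. Its minimizer over the positive reals is
$n_*=(NR/6)^{1/3}$. Let $I$ be the ridge window with center $n_*$.

\medskip
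\emph{Global localization.} We have $N\|\tilde f-f\|^2\prec K+NK^{-3}\asymp N^{1/4}$,
whereas $\omega_n\ge cN^{1/3}$. By Lemma~\ref{lem:profile} and the triangle
inequality, with overwhelming probability both $\ell_n$ and $\tilde\ell_n$ equal
$(1+o(1))\omega_n$ for all $n\le N$. For $n<\log N$ we have
$\omega_n\ge cN/\log^2N$. For $n\ge\log N$, Lemma~\ref{lem:alias} gives
$\omega_n=(1+o(1))\phi(n)$. Since $\phi\ge(1+c)\phi(n_*)$ outside $I$, both
criteria are minimized in $I$.

Let $Y_n=\phi(n)+Z_n$. By Lemmas~\ref{lem:profile}, \ref{lem:alias}
and~\ref{lem:pilot}, on $I$ both $\ell_n$ and $\tilde\ell_n-\xi$ have the form
\[
	Y_n+O(N\alpha_n)+O_\prec\bigl(N^{1/24}+N^{-1/6}|n-n_*|\bigr).
\]
In particular both are $\phi(n)+O_\prec(N^{1/6})$. On $I$ we also have
$\phi(n)-\phi(n_*)\asymp N^{-1/3}(n-n_*)^2$. Hence, with overwhelming probability,
both minimizers lie in
\[
	J=\{n:|n-n_*|\le N^{7/24}\},
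\]
and on $J$ both criteria are
\begin{equation}\label{eq:common}
	Y_n+O(N\alpha_n+N^{1/7}).
\end{equation}
Let $n^\dagger$ minimize $Y_n$ over $J$. We show that it is the unique minimizer of
both criteria, outside an event of the stated probability.

\medskip
\emph{The case $s>3/2$.} The error in \eqref{eq:common} is $O(N^b)$, where
$b=\max\{\frac17,\frac{2-s}3\}<\frac16$. By Proposition~\ref{prop:gap}(a),
$\gap_J(Y)$ exceeds twice this error except with probability
$O(N^{b-1/6}\sqrt{\log N})$.

\medskip
\emph{The case $s=3/2$.} Now $N\alpha_n$ can be of order $N^{1/6}$, so the gap alone
is not enough. Call $n\in J$ \emph{resonant} if $N\alpha_n>N^{1/6}/\log^2N$. By
Lemma~\ref{lem:alias} there are $O(\log^6N)$ resonant integers. Each of the
following three statements fails with probability $O(1/\log N)$:
\begin{itemize}
\item $Y_n\ge\phi(n_*)-CN^{1/6}\sqrt{\log\log N}$ for all resonant $n$. This is
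\eqref{eq:Ztail} with $u=7\log\log N$.
\item $Y_{n^\dagger}\le\phi(n_*)-cN^{1/6}\sqrt{\log N}$. This is
Proposition~\ref{prop:gap}(b) on the set $|n-n_*|\le N^{1/4}$, where
$\phi(n)=\phi(n_*)+O(N^{1/6})$.
\item $\gap_J(Y)>N^{1/6}/\log^{3/2}N$. This is Proposition~\ref{prop:gap}(a).
\end{itemize}
Assume all three, and let $N$ be large. By the first two, $n^\dagger$ is not
resonant, and it beats every resonant integer by $cN^{1/6}\sqrt{\log N}$. This
exceeds the error $O(N^{1/6})$ in \eqref{eq:common}. At nonresonant integers that
error is $O(N^{1/6}/\log^2N)$, less than half the gap. Hence
$\hat n=n^\dagger=n^\circ$.
\end{proof}

\begin{corollary}[The open chain]\label{cor:chain}
Let $f$ be a positive, nonconstant, absolutely continuous density on $[0,1]$ whose
derivative has bounded variation. No condition relates $f(0)$ to $f(1)$. Use in
\eqref{eq:rule} the pilot
\[
	\tilde f(x)=1+\frac2N\sum_{k=1}^K\sum_{j=1}^N\cos(\pi kU_j)\cos(\pi kx).
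\]
Then $\Pr(\hat n\ne n^\circ)=O(1/\log N)$.
\end{corollary}

\begin{proof}
The proofs of Lemma~\ref{lem:profile} and Proposition~\ref{prop:gap} do not use
periodicity. For the two remaining lemmas, put $g^*(x)=g(2|x|)$ for
$|x|\le\frac12$. This isometry into $L^2(\T)$ carries $\Pi_n$ to $\Pi_{2n}$ and
$\tilde f$ to $S_KP_N^*$, where $P_N^*$ is the empirical measure of the points
$\pm U_j/2$. The density $f^*$ lies in some $\F_{3/2}(L)$, so
Lemma~\ref{lem:alias} applies with $2n$ bins.

Integrating $g$ against $P_N^*$ amounts to integrating
$\frac12(g(x/2)+g(-x/2))$ against $P_N$. This operation increases neither the $L^2$
norm nor the supremum norm. Hence \eqref{eq:bern} and \eqref{eq:bilinear} remain
valid, with $G(x,x)$ replaced by $\frac12(G(x,x)+G(-x,x))$. The proof of
Lemma~\ref{lem:pilot} bounds both of these diagonal terms. The proof of
Theorem~\ref{thm:main} then applies unchanged.
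\end{proof}

\section{The comb obstruction}\label{sec:comb}

A periodic ripple with about $N^{1/3}$ teeth and height $\sqrt{(\log N)/N}$ has
bounded $B^s_{2,\infty}$ norm precisely when $s<3/2$. Such a comb can decide the
oracle while remaining invisible in the data.

\begin{theorem}[No recovery below $3/2$]\label{thm:lower}
There are absolute constants $L_0,c_1>0$ with the following property. Let
$1<s<3/2$ and $L\ge L_0$. For all large $N$ and every rule $\check n$ with values in
$\{1,\dots,N\}$, possibly randomized, there is $f\in\F_s(L)$ such that
\[
	\Pr\nolimits_f\Bigl(\ell_{\check n}\ge
	\bigl(1+c_1N^{-1/6}\sqrt{\log N}\,\bigr)\ell_{n^\circ}\Bigr)\ge1-O(N^{-1/16}).
\]
\end{theorem}

\begin{proof}
\emph{The base density.} Let $\Phi=\sum_{|k|<\kappa}(1-|k|/\kappa)e_k$ be the
Fej\'er kernel of order $\kappa\ge4$, and put
\[
	f_0=1-\kappa^{-1/2}+\kappa^{-1/2}\Phi,\qquad w=f_0(f_0')^2,\qquad
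	W=\int w,\qquad R_0=\|f_0'\|^2 .
\]
Then $f_0\ge\frac12$ and $\|f_0\|^2\le2$, and $w$ is a trigonometric polynomial of
degree at most $3\kappa$. Since $\Phi(0)=\kappa$ and $\Phi(1/\kappa)=0$, the
Cauchy--Schwarz inequality applied to $(\Phi^{3/2})'$ on $[0,1/\kappa]$ gives
$\int\Phi(\Phi')^2\ge\frac49\kappa^4$. Also $\|\Phi'\|^2=O(\kappa^3)$. Thus $W/R_0$
is at least an absolute constant times $\sqrt\kappa$, and we fix $\kappa$ so that
\begin{equation}\label{eq:kappa}
	\frac1{2\pi}\sqrt{6W/R_0}\ge4C_0+2 .
\end{equation}
Choose $L_0$ with $f_0\in\F_{3/2}(L_0/2)$.

\medskip
\emph{The combs.} Let $n_0=(NR_0/6)^{1/3}$, $M=\lceil N^{1/4}\rceil$ and
$\mathcal M=\{\lceil n_0\rceil+7\kappa j:1\le j\le M\}$. For $m\in\mathcal M$ put
\[
	f_m=f_0+\tau\psi_m,\qquad \psi_m(x)=f_0(x)f_0'(x)\sin(2\pi mx),\qquad
	\tau^2=\frac{\log M}{NW}.
\]
The function $\psi_m$ has mean zero and degree at most $m+2\kappa$, and
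$\tau m^s\to0$ because $s<3/2$. Hence $f_m\in\F_s(L_0)$ for large $N$.

\medskip
\emph{The number of teeth cannot be estimated.} Let $Q_m$ be the likelihood ratio
of the sample under $f_m$ against $f_0$. Since
\begin{equation}\label{eq:orth}
	\int\frac{\psi_m\psi_{m'}}{f_0}=\frac W2\,\mathbf 1\{m=m'\}
	\qquad(m,m'\in\mathcal M),
\end{equation}
we have $\E_{f_0}Q_m^2=(1+\tau^2W/2)^N\le M^{1/2}$. The events
$\{|\check n-m|\le3\kappa\}$ are disjoint, so one of them has probability at most
$1/M$ under $f_0$. Fix the corresponding $m$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:miss}
	\Pr\nolimits_{f_m}(|\check n-m|\le3\kappa)\le M^{-1/4}.
\end{equation}

\medskip
\emph{The number of teeth decides the oracle.} From now on $f=f_m$. Let $I$ be the
ridge window with center $n_0$, and put $\phi(n)=n+NR_0/(12n^2)$. Since
$N\|\tau\psi_m\|^2=O(\log N)$, the profiles $\omega_n$ of $f_m$ and $f_0$ agree up
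to a factor $1+o(1)$. As in the localization step of Theorem~\ref{thm:main}, with
overwhelming probability $\ell_n\ge(1+c)\ell_m$ for all $n\notin I$.

For $n\in I$ use the expansions
\[
	(f_0-\Pi_nf_0)(x)=\frac{f_0'(x)}n\Bigl(\{nx\}-\frac12\Bigr)+O(n^{-2}),\qquad
	\{y\}-\frac12=-\sum_{j\ge1}\frac{\sin2\pi jy}{\pi j}.
\]
In the inner product with $\psi_m$ only the harmonic $j=1$ survives. Expanding
$\beta_n$ and using \eqref{eq:profile}, we obtain
\[
	\ell_n=\phi(n)+Z_n-\frac{N\tau}{\pi n}\int w(x)\cos\bigl(2\pi(n-m)x\bigr)\,dx
	+O(\log N).
\]
The integral vanishes for $|n-m|>3\kappa$. At $n=m$ the subtracted term is
\[
	\frac{N\tau W}{\pi m}=\frac{1+o(1)}{2\pi}\sqrt{6W/R_0}\,\sqrt{n_0\log N}.
\]
Moreover $\phi(m)\le\min\phi+O(N^{1/6})$. By \eqref{eq:Ztail} with $u=\log N$, we
have $\max_I|Z_n|\le2C_0\sqrt{n_0\log N}$ with probability $1-O(N^{-2/3})$. On this
event \eqref{eq:kappa} gives
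\[
	\ell_n\ge\ell_m+\sqrt{n_0\log N}\qquad(n\in I,\ |n-m|>3\kappa).
\]
Since $\ell_{n^\circ}\le\ell_m\le2n_0$, the theorem follows from \eqref{eq:miss}.
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:lower} together prove \eqref{eq:zero-one}.

\begin{remark}[The comb is undetectable]
By \eqref{eq:orth}, the average of the $Q_m$ has variance at most $M^{-1/2}$ under
$f_0$. Thus no test distinguishes $f_0$ asymptotically from a randomly chosen
$f_m$. This includes the comb test at any number of bins.
\end{remark}

The order of the excess loss in Theorem~\ref{thm:lower} is optimal. This follows
from a routine quantitative form of Stone's theorem, included for completeness.

\begin{proposition}[A matching upper bound]\label{prop:cv}
Let $s>1$, and let $\check n$ minimize the cross-validation criterion
$2n-N\|H_n\|^2$ over $n\le N$. Uniformly over $\F_s(L)$, with probability
$1-O(1/N)$,
\[
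	\ell_{\check n}\le\bigl(1+CN^{-1/6}\sqrt{\log N}\,\bigr)\ell_{n^\circ}.
\]
\end{proposition}

\begin{proof}
By \eqref{eq:profile}, the criterion differs from
$\omega_n-Z_n+2N\nu(f-\Pi_nf)+O(1)$ by a term that does not depend on $n$. Apply
\eqref{eq:bern} and \eqref{eq:Ztail} with $u=2\log N$. With the stated probability,
both this expression and $\ell_n$ are $\omega_n+O(\sqrt{\omega_n\log N})$ for all
$n\le N$. Finally, $\omega_n\ge cN^{1/3}$.
\end{proof}

\section{The total variation loss}

The $L^1$ loss, which is twice the total variation distance, has no orthogonal
decomposition into bias and noise. Lemmas~\ref{lem:sep} and~\ref{lem:gap} do not
require one. In this section constants may depend on $f$.

\begin{theorem}[Exact recovery in total variation]\label{thm:L1}
Let $f$ be a positive nonconstant $C^3$ density on $\T$, and let $\tilde f=S_KP_N$
with $K=\lfloor N^{1/7}\rfloor$. For some $c>0$, with probability $1-O(N^{-c})$,
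the functions $n\mapsto\|H_n-\tilde f\|_1$ and $n\mapsto\|H_n-f\|_1$ have the same
unique minimizer in $\{1,\dots,N\}$.
\end{theorem}

\begin{proof}
Put $\gamma=N^{1/3}$, $\epsilon=N^{-1/12}$ and $\eta=N^{-1/84}$. Let
$\Lambda_n(g)=\gamma^2\|H_n-g\|_1$, and let $\bar\Lambda_n(g)$ be its mean in the
Poisson model. Let $\mathcal G$ be the set of real trigonometric polynomials $g$ of
degree at most $K$ for which $\rho=\gamma(f-g)$ satisfies
$\|\rho\|_\infty\le\epsilon$.

Jackson's theorem and the bound on the Lebesgue constants give
$\|f-S_Kf\|_\infty=O(K^{-3}\log K)$ and $\|(f-S_Kf)'\|_\infty=O(K^{-2}\log K)$.
Applying \eqref{eq:bern} on a fine grid gives $\|S_K\nu\|_\infty\prec\sqrt{K/N}$.
Thus $\gamma\|\tilde f-f\|_\infty\prec N^{-2/21}$, and $\tilde f\in\mathcal G$ with
overwhelming probability. Bernstein's derivative bound for the polynomial $S_Kf-g$
shows that $\|\rho'\|_\infty=O(K)$ on $\mathcal G$.

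\medskip
\emph{The mean profile.} Let $n=t\gamma$, with $t$ in a compact subset of
$(0,\infty)$. For $x\in B_i$,
\[
	\gamma(H_n-g)(x)=\frac{\gamma n}N(X_i-\lambda_i)
	-\frac{f'(x)}t\Bigl(\{nx\}-\frac12\Bigr)+\rho(x)+O(1/\gamma).
\]
A Poisson law is within Wasserstein-$1$ distance $O(1)$ of the normal law with the
same mean and variance, by the $L^1$ Berry--Esseen theorem. Freezing $f$, $f'$ and
$\rho$ on each bin costs $O(K/\gamma)$. Hence, for $g\in\mathcal G\cup\{f\}$,
\begin{equation}\label{eq:Psi}
\begin{gathered}
	\bar\Lambda_n(g)=\gamma\Psi(t,\rho)+O(K),\\
	\Psi(t,\rho)=\int\E\Bigl|\sqrt{tf(x)}\,\zeta+\frac{f'(x)}tV+\rho(x)\Bigr|\,dx,
\end{gathered}
\end{equation}
where $\zeta$ is standard normal and $V$ is independent and uniform on
$[-\frac12,\frac12]$. For $\rho=0$ this is the classical profile of \cite{DG}. The
integrand is smooth in $t$ and $\rho(x)$ and even in $\rho(x)$, so
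\begin{equation}\label{eq:even}
	\bigl|\partial_t\bigl(\Psi(t,\rho)-\Psi(t,0)\bigr)\bigr|\le C\epsilon^2 .
\end{equation}
The function $(a,b)\mapsto\E|a\zeta+bV|$ is convex. For $a>0$ and $b\ge0$ it has a
positive derivative in $a$ and a nonnegative derivative in $b$. It follows that
$u\mapsto\Psi(e^u,0)$ has a positive second derivative. It also tends to infinity
as $u\to\pm\infty$. Thus $\Psi(\cdot,0)$ has a unique minimizer $t_1$, which is
nondegenerate. Put $n_1=t_1\gamma$, and let $I$ be the ridge window with this
center.

\medskip
\emph{Localization and transfer.} The loss $\Lambda_n(f)$ is a sum of
$\gamma^{-1}$-Lipschitz functions of the individual counts. Rosenthal's inequality
in the Poisson model gives $\Lambda_n(f)-\bar\Lambda_n(f)\prec N^{1/6}$ for all
$n\le N$. We have $\inf_z\E|X_i-z|\ge c\sqrt{\lambda_i}$, and
$\|f-\Pi_nf\|_1\ge\beta_n/\|f-\Pi_nf\|_\infty\ge c/n$. With Jensen's inequality
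these give $\bar\Lambda_n(f)\ge c\gamma(\sqrt t+1/t)$ for all $n=t\gamma\le N$.
Also $|\Lambda_n(g)-\Lambda_n(f)|\le\gamma\epsilon$ on $\mathcal G$. By
\eqref{eq:Psi}, both minimizers therefore lie in $I$ with overwhelming probability.

For $n\in I$ and $g\in\mathcal G$, the difference $\Lambda_n(g)-\Lambda_n(f)$ is a
sum of $n$ functions of individual counts, each of size $O(\epsilon)$. The set
$\mathcal G$ has an $N^{-1}$-net in the supremum norm with $N^{O(K)}$ points. By
Hoeffding's inequality and a union bound, the difference deviates from its Poisson
mean by $O(\epsilon\sqrt{nK\log N})$, simultaneously for all $g\in\mathcal G$, with
overwhelming probability. We may therefore substitute $g=\tilde f$. Since
$\epsilon\sqrt K\le\eta$, \eqref{eq:Psi} and \eqref{eq:even} give
\begin{equation}\label{eq:L1transfer}
	\Lambda_n(\tilde f)=\Lambda_n(f)+\xi+O(\epsilon^2|n-n_1|)+O_\prec(\eta N^{1/6}),
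\end{equation}
with the same $\xi$ for all $n\in I$. Apart from $\xi$, both criteria are thus
$\gamma\Psi(n/\gamma,0)+O_\prec(N^{1/6})$ on $I$. By nondegeneracy both minimizers
lie in $J=\{n:|n-n_1|\le N^{7/24}\}$. On $J$ the whole error in
\eqref{eq:L1transfer} is $O_\prec(\eta N^{1/6})$.

\medskip
\emph{The gap.} Round off the absolute value by setting $v(y)=|y|$ for
$|y|\ge\eta$ and $v(y)=(y^2+\eta^2)/(2\eta)$ otherwise. For $n\in J$ put
\[
	\chi_i(k)=\gamma\int_{B_i}v\bigl(\gamma(nk/N-f(x))\bigr)\,dx,\qquad
	\delta_i(k)=\chi_i(k+1)-\chi_i(k).
\]
Rounding changes the contribution of each bin by $O(\eta)$. By Hoeffding's
inequality there are deterministic $c_n$ such that
\[
	\Lambda_n(f)=F_n+O_\prec(\eta N^{1/6}),\qquad F_n=c_n+\sum_i\chi_i(X_i).
\]
We check the hypotheses of Lemma~\ref{lem:gap} for this family. We have
$|\delta_i|\le1/\gamma$ and $0\le\delta_i(k)-\delta_i(k-1)\le n/(N\eta)$. Let
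$g^{(n)}$ be the step function with values $\delta_i(X_i)$. If $U_j\in B_i$, then
\begin{equation}\label{eq:L1incr}
	\Delta_n^j=g^{(n)}(U')-\delta_i(X_i-1)
	-\mathbf 1\{U'\in B_i\}\bigl(\delta_i(X_i)-\delta_i(X_i-1)\bigr).
\end{equation}
In particular $|\Delta_n^j|\le2/\gamma$. By the central limit theorem,
$\delta_i(X_i)$ takes each of the values $\pm1/\gamma$ with probability bounded
below. Lemma~\ref{lem:sep} then gives, with overwhelming probability, for $n<m$ in
$J$,
\[
	\Gamma_{nm}\ge\tfrac12N\Var_P\bigl(g^{(n)}-g^{(m)}\bigr)
	-O\bigl(n^2/(N\eta^2)\bigr)\ge c\gamma .
\]
Averaging \eqref{eq:L1incr} over $U'$ and summing over $j$ gives
\[
	\mathcal LF_n=\sum_i\Bigl[\lambda_i\bigl(\delta_i(X_i)-\delta_i(X_i-1)\bigr)
	-(X_i-\lambda_i)\delta_i(X_i-1)\Bigr]+O(1/\eta).
\]
In the Poisson model the brackets are independent. They are centered, because
$\lambda_i\E\delta_i(X_i)=\E X_i\delta_i(X_i-1)$. The second term of a bracket has
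bounded moments of every order. The first lies in $[0,C/\eta]$ and has the same
mean as the second, so its variance is $O(1/\eta)$. Rosenthal's inequality gives
$\mathcal LF_n\prec\sqrt{\gamma/\eta}$. As $\mathcal LF_n$ is bounded by a power of
$N$, we get $\mu=O(N^{1/6+\delta}\eta^{-1/2})$ for every $\delta>0$.

By \eqref{eq:gap}, $\gap_J(F)>\eta N^{1/6+\delta}$ except with probability
$O(\eta^{1/2}N^{2\delta})$. Take $\delta$ small. On $J$, both $\Lambda_n(f)$ and
$\Lambda_n(\tilde f)-\xi$ equal $F_n+O_\prec(\eta N^{1/6})$, so both are uniquely
minimized at the minimizer of $F_n$.
\end{proof}

\section{Conclusion}

The expected loss of a histogram of a smooth non-uniform density is nearly flat
across its ridge, but the realized loss has a clear winner. The margin comes from
the edges of the histogram, since a change of grid cuts through a fixed proportion
of them. Over the classes $\F_s(L)$ with $s\ge3/2$, a Fourier pilot is accurate
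enough to name the winner for the $L^2$ loss. For $1<s<3/2$ and large $L$, an
undetectable comb can choose the winner, and no rule improves on the worst-case
order of the excess loss of cross-validation.

Two questions remain. We have not determined the optimal decay of the failure
probability for $s\ge3/2$. For the total variation loss we have shown that $C^3$
smoothness suffices, but have not found the threshold.

\appendix

\section{Uniform control of the Fourier blocks}\label{app}

For $f\in\F_{3/2}(L)$, the Cauchy--Schwarz inequality gives
$\sum_{y\le|k|<2y}|\theta_k|\le C/y$. Summation over dyadic blocks yields
$\sum|\theta_k|\le C$ and, for $y\ge1$,
\begin{equation}\label{eq:dyadic}
\begin{gathered}
	\sum_{|k|>y}k^2|\theta_k|^2\le\frac Cy,\qquad
	\sum_{|k|\le y}k^4|\theta_k|^2\le Cy,\\
	\sum_{|k|\le y}|k\theta_k|\le C\log2y,\qquad
	\sum_k\min\Bigl(\frac{k^2}{y^2},1\Bigr)|\theta_k|\le\frac Cy .
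\end{gathered}
\end{equation}

\subsection*{The resonances}

\begin{proof}[Proof of Lemma~\ref{lem:alias}]
We have $\beta_n=\sum_k(1-\sigma(k/n))|\theta_k|^2-\langle A_nf,f\rangle$, and
$|\langle A_nf,f\rangle|\le\alpha_n$. Since
$1-\sigma(y)=\pi^2y^2/3+O(\min(y^4,y^2))$, the first line of \eqref{eq:dyadic}
gives the expansion of $\beta_n$.

Split $\alpha_n=\alpha_n'+\alpha_n''$, where $\alpha_n'$ collects the pairs with
$|k|,|l|\ge n/2$. In each residue class modulo $n$, the sum of $n^2/k^2$ over
$|k|\ge n/2$ is bounded. By \eqref{eq:matrix} and the Cauchy--Schwarz inequality
within each class,
\[
	\alpha_n'\le C\sum_{|k|\ge n/2}|\theta_k|^2\le Cn^{-2s}.
\]
In each remaining pair one index, say $k$, has $|k|<n/2$. The other is $l=k+jn$
with $j\ne0$, so $|l|\ge|j|n/2$ and $|a_{kl}|\le|k|/|l|$. Therefore
\[
	\alpha_n''\le\frac4n\sum_{j\ne0}\frac{b_j(n)}{|j|},\qquad
	b_j(n)=\sum_{|k|<n/2}|k\theta_k|\,|\theta_{k+jn}| .
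\]
The Cauchy--Schwarz inequality gives $b_j(n)\le C(|j|n)^{-s}$. Hence
$\alpha_n\le Cn^{-1-s}$.

Now let $I$ have center $\bar n$. For $n\in I$, the number $b_j(n)$ is at most the
value at $jn$ of the convolution of the even sequences
$|k\theta_k|\mathbf 1\{|k|\le\bar n\}$ and
$|\theta_l|\mathbf 1\{|l|\ge|j|\bar n/4\}$. Young's inequality and
\eqref{eq:dyadic} give $\|b_j\|_{\ell^2(I)}\le C(|j|\bar n)^{-3/2}\log N$. Summing
over $j$ and adding the contribution of $\alpha_n'$, we obtain
$\|\alpha\|_{\ell^2(I)}\le C\bar n^{-5/2}\log N$. This is the last claim, because
$\bar n\asymp N^{1/3}$.
\end{proof}

\subsection*{The pilot}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Put $f^>=f-S_Kf$ and $r=f-\tilde f=f^>-S_K\nu$. Then
\[
	\tilde\ell_n-\ell_n=N\|r\|^2-2N\langle f,r\rangle
	+2NP_N(\bar\Pi_nr)+2NP_N(A_nr).
\]
The first two terms do not depend on $n$. Write $\nu_k$ and $r_k$ for the Fourier
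coefficients of $\nu$ and $r$. Every $L^p$ norm of $\nu_k$ is $O(N^{-1/2})$,
uniformly in $k$.

\medskip
\emph{The invariant block.} For real $y>0$ let
$T(y)=N\sum_k\sigma(k/y)\,\overline{(\theta_k+\nu_k)}\,r_k$, so that
$T(n)=NP_N(\bar\Pi_nr)$. Since $|y\sigma'(y)|\le C\min(y^2,1)$,
\begin{multline*}
	|T(n)-T(\bar n)|\le CN\,\frac{|n-\bar n|}{\bar n}
	\sum_k\min\Bigl(\frac{k^2}{\bar n^2},1\Bigr)\\
	\times\bigl(|\theta_k\nu_k|+|\nu_k|^2\mathbf 1_{|k|\le K}
	+|\theta_k|^2\mathbf 1_{|k|>K}\bigr).
\end{multline*}
By \eqref{eq:dyadic} and Minkowski's inequality, the sum is
\[
	\prec\frac1{\bar n\sqrt N}+\frac{K^3}{\bar n^2N}+\frac1{\bar n^2K}=O(N^{-5/6}).
\]
Thus $T(n)-T(\bar n)\prec N^{-1/6}|n-\bar n|$, and we absorb $2T(\bar n)$ into
$\xi$.

\medskip
\emph{The remainder block.} Expand
\[
	NP_N(A_nr)=N\langle f,A_nf^>\rangle+N\nu(A_nf^>)
	-N\langle f,A_nS_K\nu\rangle-N\nu(A_nS_K\nu).
\]
The first term is at most $N\alpha_n$ in absolute value. We show that each of the
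others is $\prec N^{1/24}$.

By \eqref{eq:bern}, \eqref{eq:A} and \eqref{eq:dyadic}, the second term is
$\prec\sqrt N\,n^{-1}K^{-1/2}+1\asymp N^{1/24}$.

The function $A_nS_K\nu$ contains only frequencies $|k|\ge n-K\ge n/2$. By
\eqref{eq:A} its norm is $\prec K^{3/2}/(n\sqrt N)$. The part of $f$ at these
frequencies has norm $O(n^{-3/2})=O(N^{-1/2})$. So the third term is
$\prec K^{3/2}/n\asymp N^{1/24}$.

The fourth term is $N(\nu\otimes\nu)(G)$ for the real kernel
\[
	G(x,y)=\sum_{|l|\le K}e_{-l}(x)\,(A_ne_l)(y).
\]
By \eqref{eq:A}, $\|G\|\le CK^{3/2}/n$ and $\|G\|_\infty\le CK^2/n$. The functions
$x\mapsto G(\pm x,x)$ contain only frequencies $|k|\ge n-2K\ge n/2$, so
\[
	\Bigl|\int G(\pm x,x)f(x)\,dx\Bigr|\le C\|G\|_\infty n^{-3/2}=o(1).
\]
By \eqref{eq:bilinear}, the fourth term is also $\prec N^{1/24}$.
\end{proof}

\end{document}
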